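# Iteration Lower Bounds for AuxIVA on Random Laplace Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary function based independent vector analysis (AuxIVA) has been accelerated by minimizing its surrogate function more and more accurately, notably by iterative projection with adjustment (IPA). We determine limits of this approach as the number $M$ of sources grows. We assume spherical Laplace sources, a fixed number of mixtures with Gaussian mixing matrices, infinitely many samples, and a whitened start whose scale is matched to the contrast function. In this setting, three statements hold with high probability. First, every rule that lowers the surrogate at least as much as one IPA sweep, exact minimization included, follows nearly the same trajectory for $\Omega(M/\log M)$ iterations. During this time, every signal-to-interference ratio (SIR) remains $O(\log M/M)$. Second, every rule that does not increase the surrogate needs $\Omega(M^{1/3})$ iterations to extract even one source. Third, the exponent $1/3$ is optimal. Using the true mixing matrices, we construct such a sequence that brings all outputs to any fixed SIR in $O(M^{1/3}\log^{4/3}M)$ iterations.

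## I. Introduction

Independent vector analysis (IVA) separates several parallel mixtures jointly, using the dependence between the components that one source contributes to each of them [1], [2]. Its standard optimizer is AuxIVA [3], a majorization-minimization (MM) algorithm. Each iteration builds a surrogate from weighted covariance matrices and then lowers it. The stationary points of the surrogate solve a "sequentially drilled" joint congruence (SeDJoCo) problem [4]. Available update rules include iterative projection (IP) [3], its pairwise version IP2 [5], iterative source steering (ISS) [6], and ISS2 [7].

Scheibler [8] introduced IPA, which minimizes the surrogate globally over one row and one column of a multiplicative update. The design principle is that a larger decrease of the surrogate should give faster separation. IPA does save many iterations, but an experiment in [8] on synthetic Laplace mixtures suggests a limit. For $M=4,6,8$, IPA needed 14, 22, and 31 iterations. Solving each surrogate to stationarity needed 21, 30, and 37. The extra work did not help, and the analysis was left open. This leads to the following problem.

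**Problem 1.** *On random Laplace mixtures of $M$ sources, how many iterations does AuxIVA need if unlimited computation may be spent on each surrogate?*

We study Problem 1 for large $M$, with a fixed number of mixtures, exact expectations, and a whitened start of calibrated scale. We call a rule *greedy* if it lowers the surrogate at least as much as one IPA sweep. We call it a *descent* rule if it never increases the surrogate. The number of iterations needed to reach a fixed SIR is then as follows.

| Rule | Iterations | Result |
|---|---|---|
| Every greedy rule, from IPA to exact minimization | $\Omega(M/\log M)$ | Theorem 2 |
| Every descent rule | $\Omega(M^{1/3})$ | Theorem 3 |
| One descent sequence, built from the true mixing matrices | $O(M^{1/3}\log^{4/3}M)$ | Theorem 4 |

Thus a better surrogate solver cannot remove the initial plateau of IPA. A descent rule can leave the plateau much sooner, but only by sometimes lowering the surrogate *less* than IPA does. Two ingredients give the first bound. One IPA sweep matches exact minimization to third order near a reference problem, with constants independent of $M$ (Theorem 1). In addition, the exact trajectory depends on the random start in a Lipschitz way, so measure concentration applies to every iterate.

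We know of no earlier lower bound for AuxIVA that grows with $M$. The closest results concern sample sizes for online learning and FastICA in high dimension [9]–[12]. They show that a random filter receives only a weak non-Gaussian signal, and we use the same effect. In our setting there is no sampling noise or step size, and all $M$ filters move together. Iteration lower bounds are also known for overcomplete tensor power iteration [13], and EM is known to slow down in low-noise linear models [14]. Our analysis of a sweep borrows the pairwise decoupling familiar from joint diagonalization [15], and the idea behind the quadratic convergence of the cyclic Jacobi method [16].

Section II fixes the model and collects two tools. Section III analyzes one IPA sweep. Sections IV and V treat greedy and descent rules, respectively. Section VI concludes.

## II. Background

There are $F$ mixtures, indexed by $f$, and $M$ sources. Operations on a tuple $X=(X_1,\dots,X_F)$ act on each matrix separately. We write $\|\cdot\|_p$ for the entrywise $\ell_p$ norm of a vector, matrix, or tuple. The largest spectral norm in a tuple is $\|\cdot\|_{\rm op}$, and $\langle X,Y\rangle=\sum_f\operatorname{Re}\operatorname{tr}(X_f^HY_f)$. The diagonal and off-diagonal parts of $X$ are $\operatorname{dg}X$ and $\operatorname{off}X$.

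Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $F$, and $M$ is sufficiently large. Throughout,
$$\lambda=(\log M)/M .$$

### A. Source Model and Initialization

We take the synthetic model of [8] with infinitely many samples. Source $j$ is $\sqrt{v_j}\,\xi_j\in\mathbb C^F$. Here $\xi_j$ is standard complex normal, $v_j$ is Gamma distributed with shape and rate $\alpha=F+\frac12$, and all these variables are independent. Integrating out $v_j$ gives the spherical Laplace density, proportional to $e^{-2\sqrt\alpha\|\cdot\|_2}$.

Let $s_f\in\mathbb C^M$ collect the $f$th components of the sources. We observe $A_fs_f$, where the matrices $A_f$ have independent standard complex normal entries. For demixing matrices $W_f$, put
$$X_f=(W_fA_f)^H=[h_{1f}\ \cdots\ h_{Mf}],\qquad h_k=(h_{kf})_f .$$
Output $k$ has components $h_{kf}^Hs_f$ and magnitude $r_k=(\sum_f|h_{kf}^Hs_f|^2)^{1/2}$. Up to a constant, the IVA cost with the Laplace contrast is
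$$\mathcal J(X)=\beta\sum_k\mathbb E\,r_k-\sum_f\log|\det X_f|^2. \tag{1}$$

We initialize by principal component whitening. The whitening matrix depends only on $A_fA_f^H$, so the start $X^0=U$ consists of independent Haar unitary matrices. We *calibrate* the scale by taking
$$\beta=2\,\Gamma(F+1)/\Gamma(F+\tfrac12). \tag{2}$$
For this value, whitened Gaussian signals would already have the optimal scale. Equivalently, one may keep the contrast $r$ and multiply the whitened data by $\beta$.

We measure separation by
$$\mathrm{SIR}_{kf}(X)=\max_j\frac{|(h_{kf})_j|^2}{\|h_{kf}\|_2^2-|(h_{kf})_j|^2}.$$
This sums the interferers, whereas the ratio used in [8] averages them. Column phases are irrelevant. We therefore let $\operatorname{dist}(X,X')$ be the minimum of $\|X\Theta-X'\|_2$ over tuples $\Theta$ of diagonal unitary matrices.

### B. Auxiliary Function Based IVA

The surrogate of [3] at $X$ is
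$$\ell(X'|X)=\sum_{kf}h_{kf}'^HV_f(h_k)h'_{kf}-\sum_f\log|\det X_f'|^2,\qquad V_f(h_k)=\mathbb E\Big[\frac{\beta}{2r_k}s_fs_f^H\Big]. \tag{3}$$
Expanding $(r_k'-r_k)^2$ gives
$$\mathcal J(X')-\mathcal J(X)=\ell(X'|X)-\ell(X|X)-\beta\sum_k\mathbb E\frac{(r_k'-r_k)^2}{2r_k}. \tag{4}$$

Call the union of row $k$ and column $k$ the *cross* $k$. Step $k$ of IPA multiplies each current matrix on the right by $I+E$, where $E$ minimizes the surrogate globally among matrices supported on cross $k$ [8]. A *sweep* performs steps $1,\dots,M$ on one surrogate.

**Definition 1.** A sequence $X^0,X^1,\dots$ is a *descent sequence* if $\ell(X^{t+1}|X^t)\le\ell(X^t|X^t)$ for all $t$. It is *greedy* if $\ell(X^{t+1}|X^t)$ is always at most the value reached by an IPA sweep from $X^t$.

IP, IP2, ISS, and ISS2 produce descent sequences. IPA, repeated IPA sweeps, and exact minimization produce greedy ones. The definition does not restrict how the iterates are computed.

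### C. The Weighted Covariance of a Well-Mixed Output

For $\sigma\in(0,\infty)^F$, define
$$a(\sigma)=\frac{\beta}{2\sqrt\pi}\int_0^\infty\frac{t^{-1/2}\,dt}{\prod_f(1+t\sigma_f)},\qquad b_f=-\partial_fa,\qquad \psi_f=a-\sigma_fb_f. \tag{5}$$
Thus $\psi_f$ is the same integral with an extra factor $(1+t\sigma_f)^{-1}$. By (2) and the Beta integral,
$$\psi_f(\mathbf 1)=1,\qquad b_f(\mathbf 1)=b:=\frac1{2F-1},\qquad a(\mathbf 1)=1+b .$$
The matrix $H_{fg}=-\partial_g\psi_f(\mathbf 1)$ is symmetric with positive entries. Its rows sum to $1/2$, since $\psi_f$ is homogeneous of degree $-1/2$.

For a filter $h=(h_f)_f$, let $n=(\|h_f\|_2^2)_f$. Define $Z_f$ and $z_f$ by
$$V_f(h)=a(n)I-b_f(n)h_fh_f^H+Z_f(h),\qquad z_f(h)=Z_f(h)h_f . \tag{6}$$
The first two terms are what Gaussian sources would give. The rank-one term favors the current filter and says nothing about the sources. That information is in $Z_f$, which is small.

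**Lemma 1.** *Let $\|h_f\|_2^2\in[\frac12,2]$ for all $f$, and $\|h\|_\infty^2\le\mu\le\frac1{40}$. Let $\tilde h$ satisfy the same conditions. Then*
$$\|Z_f(h)\|_{\rm op}\le C\mu,\qquad \|Z_f(h)\|_2\le C\sqrt M\|h\|_6^3,\qquad \|z_f(h)\|_2\le C\|h\|_6^3, \tag{7}$$
$$\|Z_f(h)-Z_f(\tilde h)\|_{\rm op}\le C\sqrt\mu\,\|h-\tilde h\|_2,\qquad \|z_f(h)-z_f(\tilde h)\|_2\le C\mu\|h-\tilde h\|_2. \tag{8}$$

The proof is in Appendix A.

### D. Concentration on the Unitary Group

Let $g$ be a real function of $U$ that is $\Lambda$-Lipschitz for $\|\cdot\|_2$. By [17, Corollary 17],
$$\mathbb P(g\ge\mathbb Eg+u)\le e^{-Mu^2/(12\Lambda^2)},\qquad u>0. \tag{9}$$

**Lemma 2.** *Let $Y(U)$ be a tuple of $F$ matrices of size $M\times M$ that is $\Lambda$-Lipschitz in $U$ and has mean zero. Outside an event of probability $M^{-5}$,*
$$\|Y\|_\infty\le C\Lambda\sqrt\lambda,\qquad\|Y\|_{\rm op}\le C\Lambda,\qquad\max_k\|Ye_k\|_6\le C\Lambda M^{-1/3}.$$
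*The same holds on a set $\Omega=-\Omega$ if $Y$ is defined only there, and is odd and $\Lambda$-Lipschitz.*

*Proof.* For the first bound, apply (9) to the real and imaginary parts of the entries. For the second, apply it to $\operatorname{Re}x^HY_fy$, with $x,y$ in a $\frac14$-net of the unit sphere of size at most $9^{2M}$. By (9), each entry has sixth moment at most $C\Lambda^6M^{-3}$. Hence $\mathbb E\|Ye_k\|_6\le C\Lambda M^{-1/3}$, and (9) applied to $\|Ye_k\|_6$ gives the third bound.

If $Y$ is defined only on $\Omega$, extend it with the same Lipschitz constant by Kirszbraun's theorem. The odd part of the extension has mean zero and equals $Y$ on $\Omega$. ∎

## III. Accuracy of One IPA Sweep

In this section, $b>0$ is arbitrary and constants depend only on $b$. For $T=[t_1\cdots t_M]$ and Hermitian matrices $N_k$, consider
$$Q(T)=\sum_kt_k^HB_kt_k-\log|\det T|^2,\qquad B_k=(1+b)I-be_ke_k^\top+N_k. \tag{10}$$
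Let $\mathcal N(E)$ have columns $N_kEe_k$, and call $R=\mathcal N(I)$ the *residual*. A matrix is *normalized* if its diagonal is real and nonnegative. A change of column phases always achieves this.

**Theorem 1 (Cubic Accuracy).** *Suppose $\|R\|_2\le\delta$ and $\max_k\|N_k\|_2\le\delta$, where $\delta\le c$. Then $Q$ has a unique normalized minimizer $T^\star$, and*
$$\operatorname{dist}(T,T^\star)^2\le C\,(Q(T)-Q(T^\star))\quad\text{for all }T.$$
*One IPA sweep from $I$ returns a matrix $T$ with $Q(T)-Q(T^\star)\le C\delta^6$.*

### A. The Surrogate Near the Identity

Put $\mathcal LE=E+E^H+b\operatorname{off}E$ and $\mathcal G(E)=E^H(I+E^H)^{-1}E^H$. Half the gradient of $Q$ at $T=I+E$ is
$$[B_1t_1\cdots B_Mt_M]-T^{-H}=\mathcal LE+R+\mathcal N(E)-\mathcal G(E). \tag{11}$$
If $E$ has a real diagonal, then
$$E+E^H=\mathcal P(\mathcal LE),\qquad b(E-E^H)=\mathcal LE-(\mathcal LE)^H, \tag{12}$$
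where $\mathcal P(Y)=\frac1{2+b}\operatorname{off}(Y+Y^H)+\frac12\operatorname{dg}(Y+Y^H)$. Thus $\mathcal LE$ controls $E$, up to a constant, in $\|\cdot\|_2$, in $\|\cdot\|_{\rm op}$, and on each pair of transposed entries.

**Lemma 3.** *Suppose $\max_k\|N_k\|_{\rm op}\le c$ and $\|R\|_2\le c$. Then*
$$c\|E\|_2^2\le Q(I+E)-Q(I)-2\langle E,R\rangle\le C\|E\|_2^2. \tag{13}$$
*The left inequality holds whenever $I+E$ is normalized, and the right one whenever $\|E\|_2\le\frac12$. Moreover, $Q$ has a unique normalized minimizer $I+E$, and $\|E\|_2\le C\|R\|_2$.*

*Proof.* The $N_k$ contribute $2\langle E,R\rangle+\langle E,\mathcal N(E)\rangle$ to $Q(I+E)-Q(I)$. By Hadamard's inequality and $x^2-1-2\log x\ge(x-1)^2$, the remaining terms are at least
$$\sum_k(\|t_k\|_2-1)^2+b\|\operatorname{off}E\|_2^2 .$$
For normalized $T$, we have $|E_{kk}|\le|\|t_k\|_2-1|+\|(\operatorname{off}E)e_k\|_2$. This proves the left inequality. The right one follows from the power series of $\log\det(I+E)$.

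By the left inequality, a minimizer exists, and every normalized minimizer has $\|E\|_2\le C\|R\|_2$. It makes (11) vanish. On this ball, $\mathcal N$ and $\mathcal G$ have small Lipschitz constants. Subtracting the equations of two minimizers and using (12) shows that they coincide. ∎

### B. Proof of Theorem 1

Substituting $(I+D)T$ for $T$ replaces $B_k$ by $(I+D)^HB_k(I+D)$ and shifts $Q$ by a constant. If $\|D\|_2\le C\delta$, the new problem again has the form (10), with $\|N_k\|_2\le C\delta$ and $\|R\|_2\le C\delta$.

Make this substitution with $I+D=T^\star$. The minimizer becomes $I$ and the residual becomes zero. The first claim now follows from (13).

In these coordinates, let $P^k=I+D^k$ be the normalized iterate after step $k$. The start is $(T^\star)^{-1}$ up to phases, so $\|D^0\|_2\le C\delta$. Monotonicity and (13) give $\|D^k\|_2\le C\delta$ for all $k$. It suffices to prove $\|D^M\|_2\le C\delta^3$. The idea is that the sweep visits each off-diagonal entry twice, and each visit gains a factor $\delta$.

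*1) A bound valid during the whole sweep.* Up to column phases, $P^k=P^{k-1}(I+E^k)$, where $I+E^k$ is normalized and $E^k$ is supported on cross $k$. Take coordinates centered at $P^{k-1}$, and let $R_\times$ be the residual restricted to that cross. By (13), $\|E^k\|_2\le C\|R_\times\|_2$. Also by (13), the feasible step $-cR_\times$ lowers $Q$ by at least a constant times $\|R_\times\|_2^2$. Step $k$ therefore lowers $Q$ by at least $c\|E^k\|_2^2$, and
$$\sum_k\|E^k\|_2^2\le C\delta^2 .$$
With entrywise moduli, put
$$Y_0=\sum_k|E^k|,\qquad Y=(I+|D^0|)(I-Y_0)^{-1}-I .$$
An entry lies in at most two crosses, so $\|Y_0\|_2\le C\delta$ and $\|Y\|_2\le C\delta$. Expanding the product of the steps gives $|D^k|\le Y$ entrywise for every $k$. Here we use that normalizing a matrix $P$ does not increase any entry of $|P-I|$.

*2) The effect of a visit.* Let $|D|_m$ denote the $\ell_2$ norm of $D$ on cross $m$. Put $\nu_{mi}=\|N_me_i\|_2$, so that $\sum_i\nu_{mi}^2\le C\delta^2$. Let $D=D^k$, and let $G$ be the matrix (11) at $P^k$. Then
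$$|\mathcal N(D)_{im}|\le\nu_{mi}|D|_m,\qquad|\mathcal G(D)_{im}|\le2|D|_i|D|_m,\qquad\|Ge_m\|_2\le C|D|_m .$$
Step $k$ chooses column $k$ freely and moves the others along $P^{k-1}e_k$. Its optimality gives $Ge_k=0$ and $(P^{k-1}e_k)^HG=0$. The second equation implies $|G_{km}|\le C|Y|_k|D|_m$. Reading (11) at $(k,m)$ and $(m,k)$, we obtain
$$J_{km}:=|D^k_{km}|+|D^k_{mk}|\le C\big[(|Y|_k+\nu_{mk})|D^k|_m+\nu_{km}|D^k|_k\big]. \tag{14}$$
Squaring, summing, and using $|D^k|\le Y$ gives $\|J\|_2\le C\delta^2$.

*3) Drift after the first visit.* A step $k\notin\{i,m\}$ changes $|D_{im}|$ by at most $Y_{ik}|E^k_{km}|$. Hence
$$|D^l_{im}|\le Y'_{im}\quad\text{for all }l\ge\min(i,m),$$
where $Y'=J+J^\top+YY_0$ satisfies $\|Y'\|_2\le C\delta^2$.

*4) The last visit.* For $m\le k$, we may now bound $|D^k|_m$ and $|D^k|_k$ in (14) by $|Y'|_m$ and $|Y'|_k$. This yields $\sum_{m\le k}J_{km}^2\le C\delta^6$.

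For $m<k$, we have $|D^k_{km}|=|D^{k-1}_{km}+P^{k-1}_{kk}E^k_{km}|$ and $P_{kk}^{k-1}\ge\frac12$. Thus $|E^k_{km}|\le4Y'_{km}$. The drift of entry $(i,m)$ after step $\max(i,m)$ is therefore at most $4(YY')_{im}$. Since $\|YY'\|_2\le C\delta^3$, we conclude that $\|D^M\|_2\le C\delta^3$. ∎

## IV. A Lower Bound for Greedy Rules

**Theorem 2 (Greedy Rules).** *Consider the model and calibrated start of Section II-A. Let $X^t$ be the iterates of exact surrogate minimization. With probability at least $1-1/M$, every greedy sequence $\tilde X^t$ from $U$ satisfies*
$$\operatorname{dist}(\tilde X^t,X^t)\le CtM^{-3/2},\qquad\max_{k,f}\mathrm{SIR}_{kf}(\tilde X^t)\le C\frac{\log M}M$$
*for all $t\le cM/\log M$.*

For exact minimization, the calibration is not needed. Indeed, $V_f(xh)=V_f(h)/x$ for $x>0$, so changing the initial scale multiplies every iterate by a scalar.

### A. Stability of One Exact Iteration

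Define
$$S_f=X_f^HX_f-I,\qquad\Xi_f=[z_f(h_1)\ \cdots\ z_f(h_M)],\qquad n_k=(1+(S_f)_{kk})_f .$$
Up to a constant, $\ell(XT|X)$ is a sum over $f$ of functions (10). By (6), their data are
$$B_k=a(n_k)(I+S_f)-b_f(n_k)(I+S_f)e_ke_k^\top(I+S_f)+X_f^HZ_f(h_k)X_f, \tag{15}$$
$$R_f=(I+S_f)\operatorname{diag}\big(\psi_f(n_1),\dots,\psi_f(n_M)\big)-I+X_f^H\Xi_f. \tag{16}$$
Let $\Phi(X)=X(I+E)$, where $I+E$ is the normalized minimizer. We call $X$ *$\eta$-flat* if
$$\max\big(\|X\|_\infty^2,\ \|S\|_{\rm op},\ \|\Xi\|_{\rm op},\ \|S\|_2^2,\ \|\Xi\|_2^2\big)\le\eta .$$
Finally, put $(\mathcal HS)_f=\sum_gH_{fg}\operatorname{dg}S_g$ and $\mathcal KS=\frac b{2+b}\operatorname{off}S+\mathcal HS$. The map $\mathcal K$ multiplies each of $\|S\|_2$, $\|\operatorname{off}S\|_{\rm op}$, and $\|\operatorname{dg}S\|_{\rm op}$ by at most $\frac12$.

**Lemma 4.** *Let $X$ and $\tilde X$ be $\eta$-flat with $\eta\le c$. Then $\Phi$ is well defined at both points. With primes denoting values after applying $\Phi$,*
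$$S'=\mathcal KS-\mathcal P(X^H\Xi)+\Upsilon,\qquad\|\Upsilon\|_2\le C\eta^{3/2}. \tag{17}$$
*Moreover, $d=\|X-\tilde X\|_2$ and $s=\|S-\tilde S\|_2$ satisfy*
$$d'\le(1+C\eta)d+C_1s,\qquad s'\le\tfrac34s+C\eta d. \tag{18}$$
*In particular, $\rho=d+4C_1s$ satisfies $\rho'\le(1+C\eta)\rho$.*

*Proof.* By (7), (15), and (16), we have $\|N_k\|_{\rm op}\le C\eta$, $\|R\|_{\rm op}\le C\eta$, and $\|R\|_2\le C\sqrt\eta$. Lemma 3 applies, so $\|E\|_2\le C\sqrt\eta$ and
$$\mathcal LE=-R-\mathcal N(E)+\mathcal G(E). \tag{19}$$
Each term on the right has spectral norm at most $C\eta$. Hence $\|E\|_{\rm op}\le C\eta$.

Expanding (16) gives $R=S-\mathcal HS+X^H\Xi+\mathcal R(S)$. The remainder $\mathcal R$ vanishes at zero and is $C\eta$-Lipschitz for $\|\cdot\|_2$ on $\{\|S\|_{\rm op}\le\eta\}$. Now insert (12) and (19) into $S'=(I+E)^H(I+S)(I+E)-I$. This gives (17) with
$$\Upsilon=\mathcal P\big(\mathcal G(E)-\mathcal N(E)-\mathcal R(S)\big)+E^HS+SE+E^H(I+S)E .$$
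Every term has $\ell_2$ norm at most $C\eta^{3/2}$.

Next we compare the two points. By (8) and $\|\Xi\|_{\rm op}\le\eta$,
$$\|X^H\Xi-\tilde X^H\tilde\Xi\|_2\le C\eta d,\qquad\max_k\|N_k-\tilde N_k\|_{\rm op}\le C(s+\sqrt\eta\,d).$$
It follows that $\|R-\tilde R\|_2\le C(s+\eta d)$ and
$$\|\mathcal N(E)-\tilde{\mathcal N}(\tilde E)\|_2+\|\mathcal G(E)-\mathcal G(\tilde E)\|_2\le C\eta\|E-\tilde E\|_2+C(\sqrt\eta\,s+\eta d).$$
Subtracting the two copies of (19) gives $\|E-\tilde E\|_2\le C(s+\eta d)$. This proves the bound on $d'$. It also gives $\|\Upsilon-\tilde\Upsilon\|_2\le C(\sqrt\eta\,s+\eta d)$, and then (17) yields the bound on $s'$. ∎

### B. Proof of Theorem 2

*1) The exact trajectory stays flat.* Let $X^t=\Phi^t(U)$. Let $\Omega_t$ be the set of starts for which all iterates before time $t$ satisfy
$$\|X\|_\infty^2\le K_1\lambda,\qquad\max_k\|h_k\|_6\le K_1M^{-1/3}, \tag{20}$$
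$$\|\Xi\|_{\rm op}\le K_2\lambda, \tag{21}$$
$$\|\operatorname{off}S\|_{\rm op}\le K_3\lambda,\qquad\|\operatorname{dg}S\|_{\rm op}\le K_3/M,\qquad\|S\|_2\le K_3M^{-1/2}. \tag{22}$$
By (7), the columns of $\Xi$ then have norm at most $CK_1^3/M$. So these iterates are $K\lambda$-flat, with $K=2\max_iK_i$.

The matrices (15) are unchanged by $X\mapsto-X$. Hence $\Omega_t=-\Omega_t$, and $X^t$ is odd in $U$. Since $S=0$ at the start, Lemma 4 shows that $X^t$ is Lipschitz on $\Omega_t$ with constant $(1+CK\lambda)^t$. This is at most $2$ for $t\le c/\lambda$, if $c$ is small in terms of $K$.

We now verify the three conditions at time $t$.

- Lemma 2 with $\Lambda=2$ gives (20) outside an event of probability $M^{-5}$. This fixes $K_1$.
- By (17), condition (22) persists if $K_3$ is a large enough multiple of $K_1^3+K_2$. For the diagonal, we use the bound on the columns of $\Xi$ and $\lambda^{3/2}=o(1/M)$.
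- On the symmetric subset where (20) holds, $\Xi(X^t)$ is odd, and it is $CK_1\lambda$-Lipschitz by (8). Lemma 2 gives (21) outside another event of probability $M^{-5}$, with $K_2$ depending only on $K_1$.

The constants are chosen in the order $K_1,K_2,K_3,c$, so there is no circularity. With probability at least $1-M^{-3}$, conditions (20)–(22) hold for all $t\le c/\lambda$.

*2) Greedy sequences follow it.* Fix such a start. We compare $\tilde X^t$ with $X^t$, choosing the column phases of $\tilde X^t$ as we go. Assume inductively that $d_t\le M^{-1/2}$ and $s_t\le1/M$.

By (8), $\tilde X^t$ then satisfies (20)–(22) with larger fixed constants. In particular, it is $C\lambda$-flat. By (7), (15), and (16), its surrogate has $\|R\|_2\le CM^{-1/2}$ and $\|N_k\|_2\le CM^{-1/2}$. The diagonal bound in (22) is what controls the term $(a(n_k)-a(\mathbf 1))I$ here.

Apply Theorem 1 to each mixture with $\delta=CM^{-1/2}$. Since the step is greedy, $\ell(\tilde X^{t+1}|\tilde X^t)$ is within $CM^{-3}$ of its minimum. For suitable phases, therefore,
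$$\|\tilde X^{t+1}-\Phi(\tilde X^t)\|_2\le CM^{-3/2}.$$
Lemma 4 now gives
$$\rho_{t+1}\le(1+C\lambda)\rho_t+CM^{-3/2},\qquad s_{t+1}\le\tfrac34s_t+C\lambda M^{-1/2}.$$
As long as $t+1\le c/\lambda$, we obtain $d_{t+1}\le C(t+1)M^{-3/2}\le M^{-1/2}$ and $s_{t+1}\le1/M$. This closes the induction. The SIR bound follows because the entries of $\tilde X^t$ are $O(\sqrt\lambda)$ and its columns have norm $1+o(1)$. ∎

## V. The Optimal Exponent for Descent Rules

A descent rule may use the available decrease of the surrogate to pay for a move in a direction of its choice. The next two theorems determine how much this freedom can save, up to a logarithmic factor. Both assume the model and calibrated start of Section II-A.

**Theorem 3 (Lower Bound).** *With probability at least $1-1/M$, every descent sequence from $U$ satisfies*
$$\max_{k,f}\mathrm{SIR}_{kf}(X^t)\le C\,\frac{\log M+t^2}M\qquad\text{for all }t\le cM^{1/3}.$$

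**Theorem 4 (Matching Example).** *Fix $\gamma>0$, and let $M$ be large in terms of $F$ and $\gamma$. With probability at least $1-1/M$, there is a descent sequence from $U$ that reaches $\min_{k,f}\mathrm{SIR}_{kf}\ge\gamma$ within $C_\gamma M^{1/3}\log^{4/3}M$ iterations. Output $k$ is then matched to source $k$ in every mixture.*

The sequence in Theorem 4 is built from the true mixing matrices. It shows that Theorem 3 has the right exponent, but it is not a blind algorithm.

### A. Proof of Theorem 3

We show that every move lowers the cost by a multiple of its squared length, and that the cost cannot fall far near $U$. By Lemma 2, we may assume $\|U\|_\infty\le C\sqrt\lambda$ and $\|U\|_6\le CM^{-1/6}$.

*1) Every move lowers the cost.* Let $h,h'$ be filters whose components have squared norms in $[\frac12,2]$, with output magnitudes $r,r'$. Put $\Delta_f=h'_fh_f'^H-h_fh_f^H$ and
$$w=r'^2-r^2=\sum_fs_f^H\Delta_fs_f .$$
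The variance of $w$ given $v$ is $\sum_{fij}v_iv_j|(\Delta_f)_{ij}|^2$, so $\mathbb Ew^2\ge\|\Delta\|_2^2$. Each $\Delta_f$ has rank at most two, and $\mathbb E|u^Hs_f|^8\le24\,\mathbb Ev_1^4$ for unit vectors $u$. Thus $\mathbb Ew^4\le C\|\Delta\|_2^4$. The Hölder and Cauchy–Schwarz inequalities give
$$c\|\Delta\|_2^2\le(\mathbb E|w|)^2\le\mathbb E\frac{(r'-r)^2}r\ \mathbb E\big[r(r+r')^2\big]\le C\,\mathbb E\frac{(r'-r)^2}r .$$
Choose phases with $h_f^Hh'_f\ge0$. Then $\|\Delta_f\|_2^2\ge\frac12\|h_f'+h_f\|_2^2\|h_f'-h_f\|_2^2\ge\frac12\|h'_f-h_f\|_2^2$. By (4), a descent step between matrices with such columns satisfies
$$\mathcal J(X')\le\mathcal J(X)-c\operatorname{dist}(X,X')^2. \tag{23}$$

*2) The cost cannot fall far.* Let $\Psi(n)=\beta\,\mathbb E(\sum_fn_f|\xi_f|^2)^{1/2}$, with independent standard complex normal $\xi_f$. Then $\partial_f\Psi=\psi_f$. Write $\mathcal J=\mathcal J_0+\mathcal J_1$, where
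$$\mathcal J_0(X)=\sum_k\Psi(n_k)-\sum_f\log|\det X_f|^2 .$$
The function $\Psi(n)-\sum_f\log n_f$ is convex in $(\log n_f)_f$ and stationary at $\mathbf 1$. Together with Hadamard's inequality, this gives $\mathcal J_0(X)\ge\mathcal J_0(U)$.

The gradient of $\mathcal J_1$ is $2\Xi$. Within distance $O(M^{-1/6})$ of $U$, (7) gives $\|\Xi\|_2\le C\|X\|_6^3\le CM^{-1/2}$. In that region, therefore,
$$\mathcal J(U)-\mathcal J(X)\le CM^{-1/2}\operatorname{dist}(X,U). \tag{24}$$

*3) Induction.* Let $d_t=\operatorname{dist}(X^t,U)$, and suppose $d_i\le M^{-1/6}$ for all $i<t$. At $X^{t-1}$, (15) and (16) give $\|N_k\|_{\rm op}\le CM^{-1/6}$ and $\|R\|_2\le CM^{-1/6}$. Summing the left inequality of (13) over $f$ shows that $d_t\le CM^{-1/6}$. Thus (23) and (24) apply up to time $t$, and
$$d_t^2\le t\sum_{i<t}\operatorname{dist}(X^i,X^{i+1})^2\le CtM^{-1/2}d_t .$$
Hence $d_t\le CtM^{-1/2}$, which is at most $M^{-1/6}$ for $t\le cM^{1/3}$. Finally, $\|X^t\|_\infty\le C\sqrt\lambda+d_t$ gives the claim. ∎

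### B. Proof of Theorem 4

Constants may now depend on $\gamma$. In a first stage, we use the small gradient shared by all outputs to pay for turning the first few toward their sources. In a second stage, the progress of these outputs pays for turning the others.

*1) A test for descent.* All iterates will be unitary. For unit filters, $V_f(h)\preceq CI$ (Appendix A). If $X$ and $X+\Delta$ are unitary, corresponding columns $h$ and $\Delta h$ satisfy $2\operatorname{Re}h^H\Delta h=-\|\Delta h\|_2^2$. Therefore
$$\ell(X+\Delta|X)-\ell(X|X)\le2\langle\Delta,\Xi'\rangle+C\|\Delta\|_2^2, \tag{25}$$
where $\Xi'$ has columns $(V_f(h_k)-c_{kf}I)h_{kf}$ for any bounded real numbers $c_{kf}$. The choice $c_{kf}=1$ gives $\Xi'=\Xi$.

*2) A family of unitary matrices.* Fix $y_*\in(\frac12,1)$ with $y_*^2/(1-y_*^2)>\gamma$. For diagonal $Y$ with entries in $[0,y_*]$, we use the classical automorphism of the matrix ball [18],
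$$m_Y(U)=Y+(I-Y^2)^{1/2}U(I+YU)^{-1}(I-Y^2)^{1/2}.$$
It maps unitary matrices to unitary matrices. Averaging over a scalar phase of $U$ gives $\mathbb E\,m_Y(U)=Y$.

On $\|U\|_{\rm op}\le1$, the first two derivatives of $m$ in $(Y,U)$ are sums of products of the directions with bounded matrices. Their spectral norms are thus at most $C$ times the product of the spectral norms of the directions. The same bound holds for $\|\cdot\|_2$ when any one direction is measured in $\|\cdot\|_2$. By Lemma 2, for fixed $Y,Y'$ and outside an event of probability $2M^{-5}$,
$$m_Y(U)=Y+O(\sqrt\lambda),\qquad m_{Y'}(U)-m_Y(U)=Y'-Y+O(\sqrt\lambda\,\|Y'-Y\|_{\rm op}) \tag{26}$$
entrywise. These bounds persist if $U$ is changed by $o(\sqrt\lambda)$ in spectral norm. We use them for fewer than $M$ deterministic pairs.

Let $Y(\tau)$ have diagonal entries $y_k=y_*\tau/(k+\tau)$. Its derivative satisfies $\|\dot Y\|_{\rm op}\le1/(1+\tau)$ and $\|\dot Y\|_2^2\le C/(1+\tau)$. Put $\zeta=\lambda\sqrt M$ and $\tau_0=(K\zeta)^{1/3}$, where the constant $K$ is fixed in step 4.

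*3) First stage.* Let $\Sigma$ be the skew-Hermitian part of $U^H\Xi(U)$. We may assume that $U$ satisfies (20) and (21). By Appendix B, we may also assume $\|\Sigma\|_2\ge cM^{-1/2}$. Then $\hat\Sigma=\Sigma/\|\Sigma\|_2$ has $\|\hat\Sigma\|_{\rm op}\le C\zeta$. With $\epsilon=c_1/\log M$, follow the path
$$X(x)=m_{Y(\epsilon x)}\big(Ue^{-x\hat\Sigma}\big),\qquad0\le x\le x_0:=\tau_0/\epsilon=O(M^{-1/6}\log^{4/3}M).$$
Since $x_0\zeta=o(\sqrt\lambda)$, (26) applies at the grid points chosen below. At these points, (7) gives $\|\Xi(X)\|_2\le C(\tau_0^3+\zeta)\le C\zeta$.

Split $\dot X=\dot X_U+\dot X_Y$ according to the two arguments of $m$. Then
$$\|\dot X_Y\|_2\le C\epsilon,\qquad\|\dot X_U\|_{\rm op}\le C\zeta,\qquad\|\dot X_U+U\hat\Sigma\|_2\le Cx_0 .$$
Apply (8) to column $k$ with $\mu=C(y_k^2+\lambda)$. Since $\|X-U\|_2\le Cx_0$, we get
$$|\langle\Xi(X)-\Xi(U),\dot X_U\rangle|\le C\zeta(\tau_0^2+\zeta)x_0=o(M^{-1/2}).$$
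We also have $\langle\Xi(U),U\hat\Sigma\rangle=\|\Sigma\|_2$ and $\|\Xi(U)\|_2\le CM^{-1/2}$. For small $c_1$, it follows that
$$\langle\Xi(X),\dot X\rangle\le-\|\Sigma\|_2+o(M^{-1/2})+C\epsilon\zeta\le-cM^{-1/2}.$$
Both $\|\dot X\|_2$ and $\|\ddot X\|_2$ are bounded. By (25), a grid whose spacing is a small multiple of $M^{-1/2}$ gives descent steps. There are $O(M^{1/3}\log^{4/3}M)$ of them.

*4) Second stage.* Keep $U'=Ue^{-x_0\hat\Sigma}$ fixed and take $X=m_{Y(\tau)}(U')$. Starting from $\tau_0$, increase $\tau$ at each step by $c_2\kappa$, where $\kappa=\min(\tau^3,\tau)$. Stop once $\tau\ge K'M$. This takes $O(\tau_0^{-2}+\log M)=O(M^{1/3})$ steps. At the end, $y_k\ge y_*K'/(K'+1)$ for all $k$. For a large constant $K'$, (26) then gives the required SIR.

It remains to check descent. Put $\omega=c_2\kappa/(1+\tau)$. The step $\Delta$ satisfies $\|\Delta\|_2^2\le C(1+\tau)\omega^2=Cc_2\kappa\omega$. By (26), its diagonal entries are $\Delta y_k+O(\sqrt\lambda\,\omega)$.

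In the notation of Appendix A, take $c_{kf}=\mathbb E\psi_f(\sigma)$ for the filter $h_k$. By (28) and (29),
$$(\Xi'_f)_{jk}=-\theta_{fjk}\Big(\sum_g|(X_g)_{jk}|^2\Big)(X_f)_{jk},\qquad c\le\theta_{fjk}\le C .$$
The lower bound on $\theta_{fjk}$ holds because $-\partial_g\psi_f$ is positive and decreasing, and its argument has bounded mean. The upper bound follows from (30), because entries of size $O(\sqrt\lambda)$ carry a fixed fraction of each column's squared norm.

The off-diagonal entries of $\Xi'$, together with the diagonal entries having $y_k\le C\sqrt\lambda$, have total $\ell_2$ norm at most $C\zeta$. The other diagonal entries have modulus at most $Cy_k^3$ and real part at most $-cy_k^3$. Summing over the latter,
$$\sum y_k^3\le C\kappa,\qquad\sum y_k^3\,\Delta y_k\ge c\kappa\omega .$$
For the second inequality, use $k=1$ if $\tau<1$, and otherwise all $k$ between $\frac12\min(\tau,M)$ and $\min(\tau,M)$. The right side of (25) is thus at most
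$$\omega\big(-c\kappa+C\sqrt\lambda\,\kappa+C\zeta\sqrt{1+\tau}+Cc_2\kappa\big).$$
For $\tau\ge\tau_0$, we have $\zeta\sqrt{1+\tau}\le2\kappa/K$. The constants in the last display do not depend on $K$, $c_1$, or $c_2$. The expression is therefore negative when $K$ is large and $c_2$ is small. ∎

## VI. Conclusion

We bounded the number of AuxIVA iterations on random Laplace mixtures, with exact expectations and a calibrated whitened start. IPA already follows exact surrogate minimization along a plateau of length $\Omega(M/\log M)$, and so does every rule between the two. If only descent of the surrogate is required, the least possible number of iterations to reach a fixed SIR is $M^{1/3+o(1)}$.

The results are asymptotic in $M$ for fixed $F$, and they do not predict the counts reported in [8] for $M\le8$. Except for exact minimization, they use the calibration (2), which is not part of the protocol described there. A mismatched scale offers a surrogate decrease of order $M$, which a rule could spend on a long initial jump. The results also do not cover methods that may increase the surrogate, such as FastIVA [19] and extrapolated AuxIVA [20].

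Two questions remain. We have not proved an upper bound matching $M/\log M$ for greedy rules. We also do not know whether a practical blind rule can approach the exponent $1/3$.

## Appendix A: Proof of Lemma 1

Write $p_j=(|(h_f)_j|^2)_f$, let $|p_j|$ be the sum of its entries, and put $q=\|h\|_4^4$. Let $D_v=\operatorname{diag}(v_1,\dots,v_M)$ and $\sigma=\sum_jv_jp_j$, so that $\mathbb E\sigma=n$. Given $v$, the sources are Gaussian. Integrating with $1/r=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tr^2}dt$ gives
$$V_f(h)=\mathbb E\big[a(\sigma)D_v-b_f(\sigma)D_vh_fh_f^HD_v\big]. \tag{27}$$

For a list $\mathcal A$ of at most three indices, let $\sigma_{\mathcal A}=\sigma+\sum_{j\in\mathcal A}\varepsilon_jp_j$. Each occurrence in the list gets its own independent exponential variable $\varepsilon_j$ of mean $1/\alpha$. Multiplying a Gamma density by its argument raises its shape by one. Hence
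$$\mathbb E[v_jg(\sigma)]=\mathbb Eg(\sigma_{(j)}),\qquad\mathbb E[v_iv_jg(\sigma)]=(1+\delta_{ij}/\alpha)\,\mathbb Eg(\sigma_{(i,j)}).$$
In particular,
$$(V_f(h)h_f)_j=\mathbb E\psi_f(\sigma_{(j)})\,(h_f)_j. \tag{28}$$
Integration by parts in $\varepsilon_j$ gives
$$\mathbb E\psi_f(\sigma_{(j)})-\mathbb E\psi_f(\sigma)=\frac1\alpha\sum_g(p_j)_g\,\mathbb E\,\partial_g\psi_f(\sigma_{(j)}). \tag{29}$$
Since $a$ is decreasing, (27) also gives $V_f(h)\preceq\mathbb Ea(\sigma)I$. For unit filters, $\mathbb Ea(\sigma)\le C\,\mathbb E\sigma_1^{-1/2}\le C\,\mathbb Ev_1^{-1/2}$ by Jensen's inequality. This is the bound used in (25).

*Negative moments.* Suppose the coordinates with $(p_j)_f\le\mu_0$ have total mass at least $m$. Concavity of the logarithm gives
$$\mathbb Ee^{-t\sigma_f}=\prod_j\big(1+t(p_j)_f/\alpha\big)^{-\alpha}\le(1+t\mu_0/\alpha)^{-\alpha m/\mu_0}. \tag{30}$$
This bounds every negative moment of $\sigma_f$ of order less than $\alpha m/\mu_0$. From now on, assume $n_f\in[\frac14,2]$ and $\|h\|_\infty^2\le\mu\le\frac1{40}$. Taking $m=\frac14$ and $\mu_0=\frac1{40}$ gives $\mathbb E\sigma_f^{-9}\le C$.

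*Taylor expansion.* Put $g_{\mathcal A}=\mathbb Eg(\sigma_{\mathcal A})-g(n)$, where $g$ is one of $a,b_f,\psi_f$ or a first derivative of one of them. By (5), the derivatives of these functions are homogeneous, and their moduli decrease in each coordinate. On the segment from $n$ to $\sigma_{\mathcal A}$, the second derivatives of $g$ are thus at most $C(1+\sum_f\sigma_f^{-9/2})$. Independence gives $\mathbb E\|\sigma_{\mathcal A}-n\|_2^4\le Cq^2$. Taylor's theorem and the Cauchy–Schwarz inequality yield
$$|g_{\mathcal A}|\le C\Big(q+\sum_{j\in\mathcal A}|p_j|\Big)\le C\mu. \tag{31}$$

Now let $g\in\{a,b_f,\psi_f\}$, and let $\mathcal A$ have length at most two. If $l$ occurs $i$ times in $\mathcal A$, then
$$\frac{\partial g_{\mathcal A}}{\partial(p_l)_f}=(1+i/\alpha)\,\mathbb E\,\partial_fg(\sigma_{(\mathcal A,l)})-\partial_fg(n)=O(\mu+i).$$
Along a direction $\dot h$, whose $j$th coordinates form $\dot h_j\in\mathbb C^F$, we therefore have
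$$|\dot g_{\mathcal A}|\le C\mu\|\dot h\|_2+C\sqrt\mu\sum_{j\in\mathcal A}\|\dot h_j\|_2. \tag{32}$$

*Conclusion.* By (27) and (28),
$$(z_f)_j=(\psi_f)_{(j)}(h_f)_j,$$
$$(Z_f)_{ij}=\delta_{ij}a_{(j)}-(h_f)_i\overline{(h_f)_j}\Big[(b_f)_{(i,j)}+\frac{\delta_{ij}}\alpha\mathbb Eb_f(\sigma_{(j,j)})\Big].$$
By (31), $\|Z_f\|_{\rm op}\le C\mu$, $\|Z_f\|_2\le C(\sqrt M\,q+\sqrt q)$, and $\|z_f\|_2\le C(q+\|h\|_6^3)$. Since $c/M\le q\le C\|h\|_6^3$, this proves (7).

By (31) and (32), $\|\dot Z_f\|_{\rm op}\le C\sqrt\mu\|\dot h\|_2$ and $\|\dot z_f\|_2\le C\mu\|\dot h\|_2$. If $\|h-\tilde h\|_2\le\frac15$, the segment between the two filters has $n_f\ge\frac14$, and integration gives (8). Otherwise, (8) follows from the bounds $\|Z_f\|_{\rm op}\le C\mu$ and $\|z_f\|_2\le C\mu$ at the endpoints. ∎

## Appendix B: The Gradient at the Start

**Lemma 5.** *With probability at least $1-M^{-3}$, the skew-Hermitian part $\Sigma$ of $U^H\Xi(U)$ satisfies $\|\Sigma\|_2\ge cM^{-1/2}$.*

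*Proof.* Let $u^g$ and $w^g$ be the first two columns of $U_g$. On the set $\Omega_1$ of Section IV-B, use (28), (29), (31), and the orthogonality of $u^1$ and $w^1$. They give
$$2\alpha(\Sigma_1)_{12}=\sum_j\overline{u^1_j}\,w^1_j\sum_gH_{1g}\big(|u^g_j|^2-|w^g_j|^2\big)+O(\lambda^2).$$
Generate these columns by Gram–Schmidt from independent standard complex Gaussian vectors. Expand to first order in their empirical Gram matrices, which differ from the identity by $O(M^{-1/2})$ in probability. Up to a term that tends to zero in probability, $M^{3/2}$ times the displayed sum becomes $M^{-1/2}\sum_jP_j$.

Here $P_j$ is a fixed centered polynomial in the $j$th Gaussian coordinates. Its quartic part is the displayed summand, and the Gram–Schmidt corrections have degree at most two. Thus $P_j$ is not constant and has positive variance. By the central limit theorem, $|(\Sigma_1)_{12}|\ge cM^{-3/2}$ with probability at least $\frac12$.

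By symmetry, the same holds for every off-diagonal entry of $\Sigma_1$. With probability at least $\frac13$, at least a quarter of them are this large, and then $\|\Sigma\|_2\ge cM^{-1/2}$.

Finally, $\|\Sigma\|_2$ is $C\lambda$-Lipschitz on $\Omega_1$ by (8) and (21). Extend it to all $U$ with the same constant. By (9), the extension lies within $C\lambda^{3/2}=o(M^{-1/2})$ of its mean, outside an event of probability $M^{-5}$. Since $\mathbb P(\Omega_1)\ge1-2M^{-5}$, the mean is at least $cM^{-1/2}$, and the lemma follows. ∎
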